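# Attainable gain: the minimax cost of a feasibility audit for offline reinforcement learning

Claude

*Autonomous unpublished manuscript*

ABSTRACT

An organisation holding a log of sequential decisions would like to know whether a better policy exists before it pays to learn one. We determine how much data that question takes. The log consists of episodes of a Markov decision process with $H$ periods, $S$ states per period, two actions and total reward in $[0,1]$, collected under an unknown Markov policy. The audit must distinguish a process in which actions have no effect on value from one in which some policy covered by the log gains $\varepsilon$. With $N=SH$, the minimax number of episodes is
$$\frac{\sqrt N}{\varepsilon^{2}}+\min\Big\{\frac{N^{7/8}}{\varepsilon},\ \frac{N^{6/7}}{\varepsilon^{8/7}}\Big\},$$
up to a constant in the first term and one logarithm in the second. This is the rate of a single-step problem with $N$ states, so delayed and dispersed consequences add essentially nothing to the cost. Learning the policy takes order $N/\varepsilon^2$ episodes. The audit runs in polynomial time and needs no lower bound on any action or state probability. By contrast, a stopping rule based on the variance ceiling of the action–outcome coupling needs at least order $H\sqrt N/\varepsilon^2$ episodes, which can exceed the cost of learning.

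## 1. Introduction

A distributor considering a learned replenishment controller has two bills to compare. One is for the data needed to learn the controller. The other is for the data needed to find out whether there is anything to learn. A pre-investment audit is useful to the extent that the second bill is the smaller.

Dang, Phung, Nguyen and Nguyen [1] build such an audit around the action–outcome coupling, the variance of the expected outcome across actions. They bound the gain of a policy by a multiple of its square root, and they give a detectability frontier for single-step logs. They also define sequential and downstream couplings, but give no sample-size theory for them. For the sequential problems that motivate offline reinforcement learning (RL), the cost of an audit was therefore left open.

There are three reasons to expect that cost to be high. A gain of $\varepsilon$ may be the sum of $H$ advantages of size $\varepsilon/H$, each far below the noise in the final return. Estimating a value function removes much of that noise, but its errors are shared by many states and resemble an effect of the action. Finally, the policy that collects the gain may have to steer through states that the log rarely visits.

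We show that the three difficulties together cost at most a logarithm. The paper makes three contributions: (i) the minimax sample size for detecting an attainable gain, at every horizon (Theorem 1); (ii) a lower bound showing that a refusal based on the variance ceiling loses a factor of $H$ in the leading term (Proposition 1); and (iii) finite-sample tests for the sequential and downstream couplings of [1] (Theorem 2).

## 2. Related work

*Learning from logged episodes.* With rewards in $[0,1/H]$ per period and bounded single-policy concentrability, learning an $\varepsilon$-optimal policy takes $N/\varepsilon^2$ episodes up to logarithms [3, 4]. This is our benchmark.

*Testing in one step.* With one period and a binary outcome, our problem is conditional independence testing. Canonne, Diakonikolas, Kane and Stewart [2] found its minimax rate, including the exponents $7/8$ and $6/7$. Theirs is the closest earlier result, and our lower bound is a reduction from it. Our contribution is the matching upper bound for sequential problems. Other single-step work estimates the optimal value of a linear contextual bandit from fewer samples than learning needs [5, 6], compares the existence of an improving policy with its discovery [7], and tests for a benefit of personalisation [8].

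*Testing in sequential problems.* Ariu et al. [9] study tests on the value of a given policy. Wang [10] finds the instance-wise cost of certifying an improvement under a known logging policy as the error probability vanishes. We fix the error probability, leave both policies unknown, and ask how the cost grows with the problem.

*Borrowed tools.* The law of total variance along an episode is standard in RL [11], as are the martingale structure of tabular value estimates [12] and the performance difference identity [13]. The relation of these estimates to Monte Carlo returns is studied in [14, 15]. Our second statistic is a cross-fitted relative of the test of overidentifying restrictions [16]. It uses the cancellation of value errors by balanced occupancy weights [17], and inner products across independent folds [18].

## 3. The feasibility question and the attainable gain

### 3.1. Setting and notation

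Each of $H$ periods has its own $S$ states, and $N=SH\ge2$. A *cell* is a pair $c=(s,a)$ with $a\in\{0,1\}$. Each cell has an unknown joint law of the reward $r$ and the next state $s'$. The initial distribution and the logging policy $\pi_b(a\mid s)$ are also unknown.

Write $d(x)$ for the probability that a logged episode visits the state or cell $x$, and $d^\pi(x)$ for that probability under policy $\pi$. For a later state or cell $x$, let $d(x\mid c)$ be the probability of visiting $x$ given a visit to $c$. States and cells with $d=0$ are ignored. Let $V$ and $Q$ be the value functions of $\pi_b$, and put
$$A(s,a)=Q(s,a)-V(s),\qquad \theta_s=Q(s,1)-Q(s,0),\qquad g_s=\pi_b(0\mid s)\,\pi_b(1\mid s),$$
with $\theta_s=0$ when $g_s=0$. The expected total reward of $\pi$ is $V(\pi)$.

### 3.2. Assumptions

**A1.** Episodes are independent and identically distributed.

**A2.** The process and the logging policy are Markov in the recorded state.

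**A3.** Rewards are non-negative and total at most one per episode.

### 3.3. Coupling and attainable gain

Taking $\pi_b$ as the reference design, the episodic form of the sequential coupling of [1] is
$$\mathcal D_{\rm seq}=\sum_c d(c)A(c)^2=\sum_s d(s)\,g_s\theta_s^2 .$$
The downstream coupling $\mathcal D_{\rm cont}$ is the last sum with the immediate reward removed from $Q$.

**Definition 1** (Attainable gain). *The attainable gain is*
$$\Delta=\max\{V(\pi)-V(\pi_b):\ d^\pi(c)\le 2d(c)\text{ for every cell }c\}.$$
*Policies may not use cells with $d(c)=0$.*

The constant 2 is a normalisation. Suppose $d^\pi\le Cd$ with $C\ge2$. Mixing $\pi$ into $\pi_b$ with weight $1/(C-1)$ shows that $\pi$ gains at most $(C-1)\Delta$.

By the performance difference identity, the gain of $\pi$ is $\sum_c(d^\pi(c)-d(c))A(c)$. Cauchy–Schwarz gives the episodic form of the variance ceiling of [1]:
$$\Delta\le\sqrt{H\,\mathcal D_{\rm seq}}. \tag{1}$$
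Conversely, if some $\theta_s\ne0$, a small shift of $\pi_b$ at $s$ has positive gain. Hence $\Delta=0$ if and only if $\mathcal D_{\rm seq}=0$.

**Definition 2** (Audit). *Fix $\alpha\in(0,1/3]$. An audit with resolution $\varepsilon$ returns "refuse" with probability at least $1-\alpha$ whenever $\Delta=0$, and "proceed" with probability at least $1-\alpha$ whenever $\Delta\ge\varepsilon$. Let $n^\star(S,H,\varepsilon)$ be the least number of episodes for which one exists.*

## 4. Theory

### 4.1. The sequential detectability frontier

Write $R(N,\varepsilon)=\min\{N^{7/8}\varepsilon^{-1},\,N^{6/7}\varepsilon^{-8/7}\}$.

**Theorem 1** (Minimax cost of an audit). *Assume A1–A3.*

(a) *There is $C_\alpha$, depending only on $\alpha$, such that for all $S$, $H$ and $\varepsilon\in(0,1]$,*
$$n^\star(S,H,\varepsilon)\le C_\alpha\Big[\frac{\sqrt N}{\varepsilon^2}+R(N,\varepsilon)\log N\Big].$$
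*The audit of §5 attains this bound without knowing $\varepsilon$.*

(b) *There are absolute constants $c,\varepsilon_0,N_0>0$ such that for $S\ge3$, $N\ge N_0$ and $\varepsilon\le\varepsilon_0$,*
$$n^\star(S,H,\varepsilon)\ge c\Big[\frac{\sqrt N}{\varepsilon^2}+R(N,\varepsilon)\Big].$$

*Proof.* If much of the gain is earned at rarely visited cells, a coupling statistic detects it. Otherwise the improving policy can be converted into a bounded signed flow that acts only at well-visited states, and a statistic built on such flows detects it. Part (b) embeds the problem of [2]. Details are in Appendix B. □

The bounds agree up to a constant when $\varepsilon\le N^{-3/8}/\log N$. At any fixed $\varepsilon$ and large $N$, the audit needs fewer episodes than there are states.

**Table 1**
Audit cost and its saving over the learning benchmark $N/\varepsilon^2$, omitting logarithms.

| Resolution | Episodes | Saving factor |
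|---|---|---|
| $\varepsilon\le N^{-3/8}$ | $\sqrt N/\varepsilon^2$ | $\sqrt N$ |
| $N^{-3/8}\le\varepsilon\le N^{-1/8}$ | $N^{7/8}/\varepsilon$ | $N^{1/8}/\varepsilon$ |
| $\varepsilon\ge N^{-1/8}$ | $N^{6/7}/\varepsilon^{8/7}$ | $N^{1/7}/\varepsilon^{6/7}$ |

*Corollary* 1 (More actions). With $K$ actions, part (a) holds with $N=2SHK$.

*Proof.* Replace each decision by a binary tree of depth $\lceil\log_2K\rceil$, which has fewer than $2K$ internal states. This preserves $\Delta$. The proof of (a) uses only the total number of states. □

### 4.2. The price of the variance ceiling

The economic gate of [1] inserts an upper confidence limit for the coupling into the ceiling. No choice of estimator makes that route efficient for sequential problems.

**Proposition 1** (The ceiling loses a factor of $H$). *Let $S,N,\varepsilon$ be as in Theorem 1(b). Suppose that $\widehat{\mathcal D}\ge\mathcal D_{\rm seq}$ with probability at least $2/3$ on every instance. Suppose also that $\sqrt{H\widehat{\mathcal D}}<\varepsilon$ with probability at least $2/3$ whenever $\mathcal D_{\rm seq}=0$. Then $\widehat{\mathcal D}$ uses at least $cH\sqrt N/\varepsilon^2$ episodes.*

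The proof is in Appendix B.7. When $H\gg S$, this cost exceeds $N/\varepsilon^2$.

### 4.3. Detecting the couplings themselves

Condition C6 of [1] asks whether actions change downstream value at all. The first stage of our audit supplies a test for it.

**Theorem 2** (Sequential and downstream coupling). *Let $\mathcal D$ be either $\mathcal D_{\rm seq}$ or $\mathcal D_{\rm cont}$, and let $\delta\in(0,1]$. Then $C_\alpha R(N,\delta)$ episodes suffice to distinguish $\mathcal D=0$ from $\mathcal D\ge\delta$ with both error probabilities at most $\alpha$.*

The proof is in Appendix B.1.

## 5. The instrument: a two-stage audit

### 5.1. The stages

Take $9n$ episodes and form seven disjoint folds. Folds 1 and 2 have independent Poisson$(n)$ sizes, and folds 3–7 have size $n$. Put $\nu=\min(n,N)$ and $L=C_1\log N$. The constants $C_1$ and $C_2$ depend only on $\alpha$.

**Stage 1** measures coupling. Within a fold, work backwards in time. Let $\hat Q(c)$ and $\hat V(s)$ be the means of $r+\hat V(s')$ over the visits to $c$ and to $s$, respectively. With $n_c$ the number of visits to $c$, set
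$$\kappa_s=\sqrt{\min_a n_{(s,a)}},\qquad X_s=\kappa_s\big[\hat Q(s,1)-\hat Q(s,0)\big],$$
and $X_s=0$ if $\kappa_s=0$. The statistic $T_1$ is the inner product of the vectors $X$ from folds 1 and 2.

**Stage 2** measures gain along balanced flows, in four steps.

(1) *Reduce.* A state is *dense* if both its cells have at least $L$ visits in fold 3, and *sparse* otherwise. The *nodes* are the dense states and their cells. A *move* from a dense state goes to the chosen cell, with reward zero. A move from a dense cell goes to the episode's next dense state, or to its end $\partial$, and carries the reward earned on the way. For a node $x$, let $m_x$ be half its fold-3 count, rounded down. Let $\tilde V(x)$ be its mean reward-to-go in fold 3.

(2) *Weight.* For a dense cell $c$, sum over its fold-4 moves $(r,x)$ to obtain
$$v_c=L+\sum\Big\{\big(r+\tilde V(x)-\tilde V(c)\big)^2+L/m_x\Big\},$$
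where $\tilde V(\partial)=1/m_\partial=0$. Put $W=\operatorname{diag}(m_c/\sqrt{v_c})$.

(3) *Balance.* Let $P^0(c,\cdot)$ be the empirical distribution of the destinations of the first $m_c$ moves from $c$ in fold 5. Let $\mathcal F$ be the space of real vectors $f$ on dense cells satisfying
$$\sum_a f(s,a)=\sum_c f(c)P^0(c,s)\quad\text{for every dense }s.$$
Let $\Pi$ be the orthogonal projection onto $W^{-1}\mathcal F$.

(4) *Evaluate.* Within a fold, let $\hat U(x)$ be the mean of $r+\hat U(x')$ over the first $m_x$ moves $(r,x')$ from node $x$, with $\hat U(\partial)=0$. Put $\hat A(s,a)=\hat U(s,a)-\hat U(s)$. The statistic $T_2$ is the inner product of the vectors $\Pi W\hat A$ from folds 6 and 7.

### 5.2. The verdict

The audit proceeds if $\max(T_1,T_2)>C_2\sqrt\nu$ and refuses otherwise. It also refuses if a Poisson size exceeds $2n$ or a fold cannot supply the required moves.

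The weights give priority to quiet cells, which is what reveals a gain spread over many periods. On their own they would also amplify shared errors in the value function. The projection removes those errors to first order.

## 6. Discussion

For tabular episodic problems, the premise of a pre-investment audit is correct: deciding whether there is something to learn is polynomially cheaper than learning it. The two outcomes have different meanings. A refusal supports the statement that every policy with $d^\pi\le Cd$ gains less than $(C-1)\varepsilon$, simultaneously for all $C\ge2$. A verdict to proceed supports $\Delta>0$, but does not show that $\Delta$ exceeds a break-even level.

The results have four limitations. (i) A logarithmic gap remains in the second term of Theorem 1. (ii) Unrecorded confounding and dependence between episodes are excluded. (iii) A stationary process is covered by indexing its states by period, and we do not exploit stationarity. (iv) We make no optimality claim for the dependence on $C$ or $K$, and the constants have not been tuned or evaluated on data.

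# Appendix A. Supporting material for Section 3

Throughout, $\lesssim$ hides constants depending only on $\alpha$, and $\|\cdot\|_F$ is the Frobenius norm. Put
$$\lambda_x=n\,d(x),\qquad \ell_s=\min_a\lambda_{(s,a)},\qquad\text{so that}\quad \lambda_sg_s\le\ell_s\le2\lambda_sg_s .$$
We use repeatedly that $\operatorname{Cov}(Y+Y')\preceq2\operatorname{Cov}Y+2\operatorname{Cov}Y'$, and that $\|\cdot\|_F$ is monotone on positive semidefinite matrices.

**Lemma 1** (Inner products across folds). *Let $Y,Y'$ be independent and identically distributed, with mean $\mu$ and covariance $\Sigma$, where $\|\Sigma\|_F\le\varsigma$. Let $t\ge1$. If $\mu=0$, then $\Pr(\langle Y,Y'\rangle>t\varsigma)\le t^{-2}$. If $|\mu|^2\ge2t\varsigma$, then $\Pr(\langle Y,Y'\rangle\le t\varsigma)\le5/t$.*

*Proof.* The mean is $|\mu|^2$. The variance is $\|\Sigma\|_F^2+2\mu^\top\Sigma\mu\le\varsigma^2+2\varsigma|\mu|^2$. Apply Chebyshev's inequality. □

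**Lemma 2** (Variance budget). *Let $(M_t)_{t\le T}$ be a martingale in $[0,1]$. Let $(Z_t)$ be predictable, non-negative and non-decreasing. Then $\mathbb E\sum_tZ_t(M_t-M_{t-1})^2\le\frac14\mathbb EZ_T$.*

*Proof.* Write $Z_t$ as the sum of its increments. From any time onward, the conditional expectation of the remaining squared increments of $M$ is at most $1/4$. □

Applying the lemma to the conditional expectation of an episode's total reward gives
$$\mathcal D_{\rm seq}\le\tfrac14,\qquad \sum_t d(t\mid c)\,g_t\theta_t^2\le\tfrac14\quad\text{for every cell }c. \tag{2}$$

# Appendix B. Proofs for Section 4

## Appendix B.1. Stage 1 and Theorem 2

**Lemma 3.** *For a fold of Poisson$(n)$ size, $\mathbb EX_s=\theta_s\mathbb E\kappa_s$, and*
$$\|\operatorname{Cov}X\|_F^2\lesssim\nu,\qquad |\mathbb EX|^2\gtrsim\sum_s\min(\ell_s^4,\ell_s)\,\theta_s^2 .$$

*Proof.* Write $X=(X-\kappa\theta)+\kappa\theta$, with coordinatewise products.

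*Operator norm of the first part.* Define $X^{\rm MC}$ like $X$, with $\hat Q(c)$ replaced by the mean observed reward-to-go. Condition on the number of episodes. Reveal all episodes together, alternating between their actions and their rewards and next states. Let $M_i$ be the martingale of conditional expectations of the total reward of episode $i$.

Fix a unit vector $u$. If episode $i$ is in cell $(s,a)$ in period $h$, give it the coefficient $u_s(2a-1)\kappa_s/n_{(s,a)}$. Over the visitors to $s$, these coefficients are exchangeable given the past. They sum to zero, and their squares sum to at most $2u_s^2$. Their partial sums $\beta_{h,i}$ along each episode are therefore martingales, and $\sum_i\mathbb E\beta_{H,i}^2\le2$.

The variable $\langle u,X^{\rm MC}-\kappa\theta\rangle$ is the sum of all increments of the $M_i$, each multiplied by the last $\beta_{h,i}$ known before it. Simultaneous increments of different episodes are conditionally independent. So the variable has mean zero. By Lemma 2 and Doob's inequality, its second moment is at most
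$$\tfrac14\sum_i\mathbb E\max_h\beta_{h,i}^2\le2 .$$

Now shuffle the log: at each state in turn, permute the futures of the visiting episodes uniformly at random. By A2 this preserves the law of the log. It also preserves all cell counts. By backward induction, the average of $X^{\rm MC}$ over the shuffles is $X$. Jensen's inequality shows that $X-\kappa\theta$ has mean zero and covariance $\Sigma_1\preceq2I$.

*Trace of the first part.* Cauchy–Schwarz gives
$$X_s^2\le2\sum_{\text{visits to }s}\big(r+\hat V(s')-\hat V(s)\big)^2 .$$
Given the log, a uniformly chosen shuffled episode follows the empirical Markov chain. Its value function is $\hat V$, and its total reward lies in $[0,1]$. By Lemma 2, the squared residuals over all states sum to at most a quarter of the number of episodes. Thus $\mathbb E|X|^2\le n/2$. Also $\mathbb E|\kappa\theta|^2\le\sum_s\ell_s\theta_s^2\le n/2$ by (2). Hence $\operatorname{tr}\Sigma_1\le2\nu$ and $\|\Sigma_1\|_F^2\le4\nu$.

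*The second part.* Let $\bar c$ be the other cell at the state of $c$, and write $\pi_b(\bar c)$ for its action probability. Let $p_c$ be the expected squared change in $\kappa_s$ when one visit is added to $c$. The counts $n_c$ and $n_{\bar c}$ are independent Poisson variables, so
$$q_c:=\lambda_cp_c\le\lambda_c\,\mathbb E\frac{\mathbf 1[n_c+1\le n_{\bar c}]}{n_c+1}=\Pr(1\le n_c\le n_{\bar c})\le\min\{1,\ \ell_s,\ 2\pi_b(\bar c)\}.$$
The last bound is Markov's inequality given $n_c+n_{\bar c}$.

For $Z\sim\text{Poisson}(\lambda)$, the Poincaré inequality states that $\operatorname{Var}F(Z)\le\lambda\,\mathbb E(F(Z+1)-F(Z))^2$. With the Efron–Stein inequality it gives $\operatorname{Var}\kappa_s\le2\min(1,\ell_s)$.

Distinct states in one period have independent counts. Suppose $s$ precedes $t$. Classify episodes by their cells at these two states, which gives independent Poisson counts. The variables $\kappa_s$ and $\kappa_t$ share four of these counts, with means $\lambda_{cc'}=\lambda_cd(c'\mid c)\le\lambda_{c'}$. Reveal the counts one at a time, and apply Cauchy–Schwarz and the Poincaré inequality to the martingale increments. This gives $|\operatorname{Cov}(\kappa_s,\kappa_t)|\le\sum_{c,c'}\lambda_{cc'}\sqrt{p_cp_{c'}}$. Hence
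$$\operatorname{Cov}(\kappa_s,\kappa_t)^2\le4\sum_{c,c'}d(c'\mid c)\,q_cq_{c'}\le16\sum_{c\text{ at }s}q_c\,d(t\mid c)\,g_t .$$
Multiply by $\theta_s^2\theta_t^2$, sum over $s$ and $t$, and use (2). Including the diagonal,
$$\|\operatorname{Cov}(\kappa\theta)\|_F^2\lesssim\sum_s\theta_s^2\min(1,\ell_s)\le\nu .$$

*The mean.* Always $\mathbb E\kappa_s\ge(1-e^{-\ell_s})^2$. For large $\ell_s$, Chebyshev's inequality gives $\mathbb E\kappa_s\gtrsim\sqrt{\ell_s}$. □

*Proof of Theorem 2.* Put $x_s=\ell_s\theta_s^2$, so that $\sum_sx_s\ge n\mathcal D_{\rm seq}$. Since $|\theta_s|\le1$, Lemma 3 gives $|\mathbb EX|^2\gtrsim\sum_s\min(x_s^4,x_s)$. Split the sum at $x_s=1$ and use convexity. If $\mathcal D_{\rm seq}\ge\delta$, this gives
$$|\mathbb EX|^2\gtrsim\min\{n\delta,\ (n\delta)^4/N^3\}.$$
When $n$ is a large enough multiple of $R(N,\delta)$, the right side exceeds any prescribed multiple of $\sqrt\nu$. Lemma 1 applies.

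For $\mathcal D_{\rm cont}$, use $X-X^{\rm imm}$, where $X^{\rm imm}$ is the same contrast of immediate rewards. Let $\theta^{\rm imm}$ be its population contrast. The coordinates of $X^{\rm imm}-\kappa\theta^{\rm imm}$ are centred and uncorrelated. Their variances are at most $1/2$ and total at most $n$. Since $g_t(\theta^{\rm imm}_t)^2\le\mathbb E[r^2\mid t]$, both bounds in (2) hold for $\theta^{\rm imm}$ with $1$ in place of $1/4$. So Lemma 3 holds for $X-X^{\rm imm}$ with $\theta-\theta^{\rm imm}$ in place of $\theta$, and the same argument applies. □

## Appendix B.2. The reduced chain and its weights

*Concentration.* By Bernstein's inequality, a sum $Z$ of independent $[0,1]$ variables satisfies
$$|Z-\mathbb EZ|\le\mathbb EZ/4+L/16 \tag{3}$$
except with probability $2e^{-cL}$, for an absolute $c>0$. We apply this to $O(N)$ sums. Take $C_1$ large enough that $L\ge16$ and that all exceptional events in this subsection have total probability at most $\alpha/10$.

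Apply (3) to the counts in folds 3–7. Every node then has between $2\lambda_x/3$ and $4\lambda_x/3$ visits in each fold, so the required moves are available. Moreover,
$$\lambda_x\ge12\ \text{ and }\ \lambda_x/4\le m_x\le\lambda_x\ \text{ at nodes},\qquad \ell_s\le2L\ \text{ at sparse states}. \tag{4}$$
Write $V(c)=Q(c)$ for cells. Hoeffding's inequality gives $(\tilde V(x)-V(x))^2\le L/m_x$ at every node.

Given fold 3, the moves form an acyclic Markov reward process with value function $V$. Generate each of folds 5–7 by drawing an infinite independent list of moves at each node, and letting the $j$th visit use the $j$th entry. We analyse the statistics computed from the first $m_x$ entries, without conditioning on their being observed. These equal the actual statistics outside the exceptional event.

*Notation.* Let $P$ be the transition matrix on nodes and put $G=(I-P)^{-1}$. Thus $G(x,z)$ is the probability of visiting $z$ from $x$, and $G(x,z)\le\lambda_z/\lambda_x$. Functions on nodes vanish at $\partial$. Let $\operatorname{Var}_x$ denote variance over one move from $x$, with functions evaluated at its destination. Put $\sigma_x^2=\operatorname{Var}_x(r+V)$.

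The law of total variance gives
$$\sum_yG(x,y)\sigma_y^2\le\tfrac14,\qquad \sum_yG(x,y)\operatorname{Var}_yG(\cdot,z)\le G(x,z). \tag{5}$$
Both bounds also hold with $d(\cdot)$ in place of $G(x,\cdot)$. For any function $b$ on nodes it likewise gives
$$\sum_y\lambda_y\operatorname{Var}_y(Gb)\le n\,\mathbb E\Big(\sum_{z\text{ visited}}b(z)\Big)^2 . \tag{6}$$

*The value error.* In an evaluation fold, let $\hat P$ and $\hat r$ be the empirical transitions and mean rewards. Let $\bar r$ be the true mean rewards. Put
$$e=\hat U-V,\qquad \xi=\hat r-\bar r+(\hat P-P)\hat U .$$
Then $e=\xi+Pe$, so $e=G\xi$. In reverse topological order, the $\xi_x$ are martingale differences. Thus $\mathbb Ee=0$ and $\operatorname{Cov}\xi=\operatorname{diag}(\tau_x/m_x)$, where
$$\tau_x=\sigma_x^2+\mathbb E\operatorname{Var}_x(e)=\sigma_x^2+\sum_z\frac{\tau_z}{m_z}\operatorname{Var}_xG(\cdot,z).$$
By (5), $\sum_yG(x,y)\tau_y\le\frac14+\sum_zG(x,z)\tau_z/m_z$. Since $m_z\ge2$, we obtain
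$$\sum_yG(x,y)\tau_y\le\tfrac12,\qquad \sum_y\lambda_y\tau_y\le\tfrac n2,\qquad \mathbb Ee(x)^2=\sum_zG(x,z)^2\frac{\tau_z}{m_z}\le\frac2{\lambda_x}. \tag{7}$$

*The weights.* Over the fold-4 moves $(r,x)$ from $c$, put
$$Z_c=\sum\big(r+V(x)-V(c)\big)^2,\qquad Y_c=\sum1/m_x .$$
The bounds on $\tilde V$ and on the counts show that $v_c$ is within constant factors of $L+Z_c+LY_c$. We have $\mathbb EZ_c=\lambda_c\sigma_c^2$, and (7) gives $\lambda_c\tau_c\le\mathbb EZ_c+2\mathbb EY_c$. Applying (3) to $Z_c$ and $Y_c$ yields
$$1+\lambda_c\tau_c\ \lesssim\ v_c\ \lesssim\ \lambda_c\sigma_c^2+L(1+Y_c),\qquad \sum_cY_c\lesssim N. \tag{8}$$
The last bound holds because each dense state $x$ receives $O(m_x)$ visits.

From now on, folds 3 and 4 are fixed and satisfy (4) and (8).

## Appendix B.3. The noise of Stage 2

Given fold 5, the vector $\Pi W\hat A$ has mean $\Pi WA$. Let $\Sigma$ be its conditional covariance.

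**Lemma 4.** *Averaging over fold 5, $\mathbb E\|\Sigma\|_F^2\lesssim\nu$.*

*Proof.* The vector with coordinates $e(s)-(P^0e)(s,a)$ is orthogonal to $\mathcal F$, so $\Pi W$ annihilates it. Since $e=\xi+Pe$, restricting to rows indexed by cells gives
$$\Pi W(\hat A-A)=\Pi W\xi+\Pi W(P-P^0)G\xi .$$
Put $M=W(P-P^0)G\operatorname{diag}(\sqrt{\tau/m})$. Projection does not increase the Frobenius norm, so
$$\|\Sigma\|_F^2\lesssim\sum_c(m_c\tau_c/v_c)^2+\|M^\top M\|_F^2 .$$
By (7) and (8), the first sum is $\lesssim\sum_c\min(1,\lambda_c\tau_c)\lesssim\nu$. The rows $M_c$ are independent, so
$$\mathbb E\|M^\top M\|_F^2\le\|\mathbb EM^\top M\|_F^2+\sum_c\mathbb E|M_c|^4 . \tag{9}$$

For the first term of (9), take a vector $y$ and put $b=\sqrt{\tau/m}\,y$. Then
$$\mathbb E|My|^2=\sum_c\frac{m_c}{v_c}\operatorname{Var}_c(Gb),$$
which is at most the right side of (6). That quadratic form has symmetric entries $\lambda_xG(x,z)\sqrt{\tau_x\tau_z/(m_xm_z)}$, for $x$ no later than $z$. By (4) and (7),
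$$\|\mathbb EM^\top M\|_F^2\lesssim\sum_{x,z}\tau_x\tau_z\frac{\lambda_x}{\lambda_z}G(x,z)^2\le\sum_x\tau_x\sum_zG(x,z)\tau_z\le\tfrac12\sum_x\tau_x\lesssim\nu .$$

For the second term, put $\gamma(x)=(G(x,z)\sqrt{\tau_z/m_z})_z$. Then $|\gamma(x)|^2=\mathbb Ee(x)^2\le1$. Up to sign, $\sqrt{v_c}\,M_c$ is a sum of $m_c$ independent centred copies of $\gamma$ at the destination of a move. Each has squared norm at most 4 and mean squared norm $\mathbb E\operatorname{Var}_c(e)\le\tau_c$. Expanding the fourth moment gives
$$\mathbb E|M_c|^4\le\frac{3(m_c\tau_c)^2+4m_c\tau_c}{v_c^2}\lesssim\min(1,\lambda_c\tau_c).$$
These terms sum to $O(\nu)$. □

## Appendix B.4. A flow that does not steer at sparse states

Write $c_h=(s_h,a_h)$ for the cells of a logged episode. For a function $w$ on cells, define
$$\bar w(s)=\sum_a\pi_b(a\mid s)w(s,a),\qquad w^{\rm in}(s)=\mathbb E[w(c_{h-1})\mid s_h=s],\qquad \Gamma(w)=\sum_c\lambda_cw(c)A(c),$$
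with $w^{\rm in}=0$ in the first period. Call $w$ *balanced* if $\bar w=w^{\rm in}$. This says that the signed flow $\lambda w$ is conserved at every state. Adding a function of the state alone leaves $\Gamma$ unchanged.

**Lemma 5.** *Suppose $\Delta\ge\varepsilon$ and $\sum_{s\ \rm sparse}\ell_s|\theta_s|\le n\varepsilon/4$. Put $B=2+32NL/(n\varepsilon)$. There is a balanced $w$, independent of the action at sparse states, such that*
$$\Gamma(w)\ge\frac{n\varepsilon}4,\qquad |w|\le3B,\qquad \sum_{c\ \rm dense}\lambda_c\sigma_c^2w(c)^2\lesssim n+NL .$$

*Proof.* Let $\pi$ attain $\Delta$ and put $w^\star=d^\pi/d-1$. This function is balanced, with $|w^\star|\le1$ and $\Gamma(w^\star)\ge n\varepsilon$. Let $u=w^\star-\bar w^\star$ at sparse states and $u=0$ at dense states. Then $\bar u=0$, $|u|\le2$, and
$$\Gamma(u)\le2\sum_{s\ \rm sparse}\ell_s|\theta_s|\le\frac{n\varepsilon}2,\qquad \sum_c\lambda_cu(c)^2\le4\sum_{s\ \rm sparse}\ell_s\le8NL .$$

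*Remove the steering.* Accumulate $u$ along a logged episode, resetting the total whenever it exceeds $B$ in size:
$$\phi_0=\phi'_0=0,\qquad \phi_h=\phi'_{h-1}+u(c_h),\qquad \phi'_h=\phi_h\mathbf 1[|\phi_h|\le B].$$
Since $\bar u=0$, we have $\mathbb E\phi_h^2=\mathbb E(\phi'_{h-1})^2+\mathbb Eu(c_h)^2$. Telescoping gives
$$n\sum_h\mathbb E|\phi_h-\phi'_h|\le\frac nB\sum_h\mathbb E\big[\phi_h^2-(\phi'_h)^2\big]\le\frac{8NL}B\le\frac{n\varepsilon}4 .$$

Put $w^1(c)=w^\star(c)-\mathbb E[\phi_h\mid c_h=c]$. By A2,
$$w^1(s,a)=w^\star(s,a)-u(s,a)-\mathbb E[\phi'_{h-1}\mid s_h=s].$$
So $w^1$ is independent of the action at sparse states, and $\Gamma(w^1)\ge n\varepsilon/2$. Its imbalance is
$$\iota(s):=(w^1)^{\rm in}(s)-\bar w^1(s)=\mathbb E[\phi'_{h-1}-\phi_{h-1}\mid s_h=s],\qquad \sum_s\lambda_s|\iota(s)|\le\frac{n\varepsilon}4 . \tag{10}$$

*Build an envelope.* Put $\phi_h^*=\max_{j\le h}|\phi_j|$ and $\psi(c)=1+\mathbb E[\phi_h^*\mid c_h=c]$. Then $|w^1|\le\psi\le3B$. Because $\phi^*$ is non-decreasing, A2 gives $\psi^{\rm in}(s)\le\psi(s,a)$ for both actions.

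Each $\phi_h$ is a difference of two values of the martingale $\sum_ju(c_j)$. Doob's inequality therefore gives $n\,\mathbb E(\phi_H^*)^2\le128NL$. The quantity $\sigma_c^2$ is the expected quadratic variation of the total-reward martingale during the move from $c$. Jensen's inequality and Lemma 2 give
$$\sum_{c\ \rm dense}\lambda_c\sigma_c^2\psi(c)^2\le\frac n4\,\mathbb E(1+\phi_H^*)^2\lesssim n+NL .$$
It remains to restore balance while keeping $|w|\le\psi$.

*Restore balance.* Define $w$ forwards in time. On reaching $s$, we have $|w^{\rm in}(s)|\le\psi^{\rm in}(s)\le\min_a\psi(s,a)$.

- If $s$ is sparse, set $w(s,\cdot)=w^{\rm in}(s)$.
- If $s$ is dense and $w^{\rm in}(s)\ge\bar w^1(s)$, move $w^1(s,\cdot)$ linearly towards $\psi(s,\cdot)$ until its mean equals $w^{\rm in}(s)$. Call the result $w(s,\cdot)$.
- If $s$ is dense and $w^{\rm in}(s)<\bar w^1(s)$, move towards $-\psi(s,\cdot)$ instead.

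Then $w$ is balanced and $|w|\le\psi$. The correction $k=w-w^1$ satisfies $\bar k=k^{\rm in}+\iota$, and it never has opposite signs at the two actions of a state. Hence
$$\pi'(a\mid s)=\pi_b(a\mid s)\,k(s,a)/\bar k(s)$$
is a policy, where we take $\pi'=\pi_b$ if $\bar k(s)=0$. The flow $\lambda k$ is obtained by inserting the signed masses $\lambda_s\iota(s)$ and following $\pi'$. By the performance difference identity,
$$\Gamma(k)=\sum_s\lambda_s\iota(s)\big[V^{\pi'}(s)-V(s)\big].$$
The policy $\pi'$ uses only logged actions, so both values lie in $[0,1]$. By (10), $|\Gamma(k)|\le n\varepsilon/4$, and so $\Gamma(w)\ge n\varepsilon/4$. □

## Appendix B.5. The signal of Stage 2

**Lemma 6.** *Under the hypotheses of Lemma 5, with probability at least $1-\alpha/10$ over fold 5,*
$$|\Pi WA|^2\gtrsim\frac{(n\varepsilon)^2}{n+B^2NL}.$$

*Proof.* Define row vectors on nodes by
$$f(c)=\lambda_cw(c),\qquad f(s)=\sum_af(s,a),\qquad j(s,a)=f(s,a)-\pi_b(a\mid s)f(s),\qquad j(s)=0 .$$
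The flow $\lambda w$ is conserved and follows $\pi_b$ at sparse states. Therefore $f=j+fP$.

Let $\tilde P$ equal $P^0$ on cell rows and $P$ on state rows. Define $\hat f$ by $\hat f=j+\hat f\tilde P$. Its restriction to cells lies in $\mathcal F$, and
$$\langle\hat f,A\rangle=\langle j,A\rangle=\Gamma(w)\ge n\varepsilon/4 .$$

Also $\hat f-f=\hat f(\tilde P-P)G$. The coordinate $\hat f(c)$ depends only on earlier rows of $P^0$, so the summands are martingale differences in topological order. Thus $\mathbb E\hat f=f$. Put $\rho=\max_c\mathbb E\hat f(c)^2/\lambda_c^2$. By (4) and (5),
$$\operatorname{Var}\hat f(z)=\sum_c\frac{\mathbb E\hat f(c)^2}{m_c}\operatorname{Var}_cG(\cdot,z)\le4\rho\sum_c\lambda_c\operatorname{Var}_cG(\cdot,z)\le4\rho\lambda_z .$$
Since $\lambda_z\ge12$, we get $\rho\le9B^2+\rho/3$, so $\rho\lesssim B^2$. Now (8) and Lemma 5 give
$$\mathbb E|W^{-1}\hat f|^2\lesssim\sum_c\lambda_c\sigma_c^2\Big(w(c)^2+\frac{B^2}{\lambda_c}\Big)+B^2L\sum_c(1+Y_c)\lesssim n+B^2NL .$$
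Finally, $|\Pi WA|^2\ge\langle\hat f,A\rangle^2/|W^{-1}\hat f|^2$. Apply Markov's inequality to the denominator. □

## Appendix B.6. Proof of Theorem 1(a)

By Lemmas 3 and 4 and Markov's inequality, both covariance matrices have Frobenius norm $O(\sqrt\nu)$, except with probability $\alpha/5$. This includes the exceptional events of Appendix B.2. If $\Delta=0$, then $\theta=0$ and $A=0$, so both means vanish. For large enough $C_2$, Lemma 1 bounds the probability of proceeding by $\alpha$.

Suppose $\Delta\ge\varepsilon$. If $\sum_{s\ \rm sparse}\ell_s|\theta_s|>n\varepsilon/4$, then Lemma 3, (4) and convexity give
$$|\mathbb EX|^2\gtrsim L^{-3}\sum_{s\ \rm sparse}(\ell_s|\theta_s|)^4\gtrsim\frac{(n\varepsilon)^4}{(NL)^3}.$$
Otherwise Lemma 6 applies. In either case, one of the two mean vectors has squared norm at least a constant times
$$\min\Big\{n\varepsilon^2,\ \frac{(n\varepsilon)^2}{NL},\ \frac{(n\varepsilon)^4}{(NL)^3}\Big\}. \tag{11}$$

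By Lemma 1, it suffices that (11) exceed a large constant times $\sqrt\nu$. The first entry does so when $n$ is a large multiple of $\sqrt N/\varepsilon^2$. The third does so when $n$ is a large multiple of
$$\min\big\{N^{7/8}L^{3/4}\varepsilon^{-1},\ (NL)^{6/7}\varepsilon^{-8/7}\big\}.$$
The second entry is the square root of $NL$ times the third. Since $NL\ge\sqrt\nu$, it is then large enough as well. For such $n$, the probability that a Poisson size exceeds $2n$ is also below $\alpha/10$. □

## Appendix B.7. Proofs of Theorem 1(b) and Proposition 1

We use the following result [2, Theorem 1.1]. Consider laws of $(a,y,z)$ on $\{0,1\}^2\times\{1,\dots,k\}$. The task is to distinguish, with error at most $1/3$, laws with $a\perp y\mid z$ from laws at total variation distance more than $\eta$ from all such laws. It requires $\Omega(\sqrt k/\eta^2+R(k,\eta))$ samples.

Take $k=(S-2)H\ge N/3$. Give each period a waiting state, a finished state and $S-2$ decision states. Identify the decision states with the values of $z$. A sample $(a,y,z)$ defines an episode that waits until the period of $z$, visits $z$, takes action $a$, earns $y$ and is then finished. Actions at waiting and finished states are fair coins with no effect. These episodes satisfy A1–A3, and conditional independence gives $\Delta=0$.

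The distance from the law to the product of its conditional marginals is $2\,\mathbb E|\operatorname{Cov}(a,y\mid z)|=2\,\mathbb E[g_z|\theta_z|]$. So an $\eta$-far law has $\mathbb E[g_z|\theta_z|]\ge\eta/2$.

At each decision state, move probability $\min_a\pi_b(a\mid z)\ge g_z$ to the better action. This leaves state occupancies unchanged and at most doubles each cell's occupancy. Hence $\Delta\ge\eta/2$, and taking $\eta=2\varepsilon$ proves Theorem 1(b).

Since $g_z\le1/4$, we also have $\mathcal D_{\rm seq}\ge4(\mathbb E[g_z|\theta_z|])^2\ge\eta^2$. The limit $\widehat{\mathcal D}$ in Proposition 1 distinguishes $\mathcal D_{\rm seq}=0$ from $\mathcal D_{\rm seq}\ge\varepsilon^2/H$. Taking $\eta=\varepsilon/\sqrt H$ proves the proposition. □

*Remark* 1 (Rewards bounded per period). For $S\ge4$ and $H\ge2$, both lower bounds persist with rewards in $[0,1/H]$. Place the decision states in the first $\lfloor H/2\rfloor$ periods. Let $y$ select one of two absorbing states, which pays $y/H$ in each of the last $\lceil H/2\rceil$ periods.
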